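# Score Separation for Staged Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Staged trees are probabilistic graphical models for processes that unfold asymmetrically. The BDepu score of Hughes, Strong and Shenvi gives statistically equivalent staged trees the same score on every sample. We ask the converse question: at what sample size must the score begin to tell non-equivalent trees apart? We prove that if the Bayesian Dirichlet scores of two square-free staged trees, with arbitrary hyperparameters, agree on all samples of three observations, then they agree on all samples and the trees are statistically equivalent. For the BDepu, the exact threshold depends on the arithmetic of the imaginary sample size $\alpha$. It is three for every rational $\alpha$ and two for every transcendental $\alpha$. For stratified trees on the same variables, taken in any orders, it is two for every $\alpha$.

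## 1. Introduction

A staged tree describes a process by an event tree in which certain nodes share their transition probabilities (Smith and Anderson, 2008). These models include discrete Bayesian networks, and can also express context-specific independences and structural zeros. Different trees may represent the same set of distributions. They are then called *statistically equivalent*, and Görgen and Smith (2018) showed how to pass between them by swaps and resizes.

A score used for causal discovery should not prefer one member of an equivalence class to another. For Bayesian networks the BDeu score meets this requirement (Heckerman et al., 1995). Cowell and Smith (2014) adapted it to stratified staged trees. Hughes et al. (2022) then introduced the BDepu, which divides an imaginary sample of size $\alpha$ equally among the root-to-leaf paths, and proved that it is constant on each equivalence class of square-free staged trees.

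This leaves open the extent to which the BDepu also ties trees that are *not* equivalent. Some ties are intended: the path-uniform prior gives all stratified trees the same score on a single observation. In this paper we determine the sample size at which such systematic ties must end. The table gives the least $N$ for which agreement of two scores on all samples of size $N$ forces statistical equivalence, however large the trees are.

| Priors and trees | $N$ |
|---|---|
| Arbitrary priors of full support | 4 |
| Arbitrary Dirichlet hyperparameters, square-free trees | 3 |
| BDepu with any fixed rational $\alpha$, square-free trees | 3 |
| BDepu with any fixed transcendental $\alpha$, square-free trees | 2 |
| BDepu with any fixed $\alpha$, stratified trees on the same variables | 2 |

The first line is an easy baseline, which follows because staged tree models are defined by quadratic equations. The other four are our main results. In those cases the small samples determine the entire prior as well as the model.

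The closest earlier results are complete algebraic invariants. The standard imset identifies the equivalence class of a Bayesian network (Studený, 2005). The minimal Horn pair, which encodes the maximum likelihood estimator, identifies that of a staged tree (Duarte et al., 2021, Corollary 16). The signature used below is a version of these objects that also records hyperparameters, and our task is to recover it from a few moments of the prior.

Recovery from small groups of observations is familiar for mixture models. There, third moments suffice when the components are linearly independent (Anandkumar et al., 2014), whereas $m$ unrestricted components can require groups of size $2m-1$ (Vandermeulen and Scott, 2019). The tensors arising from a staged tree have arbitrarily many components, which are linearly dependent and have coefficients of both signs. Our argument therefore uses the tree itself.

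Section 2 fixes notation. Section 3 gives the counter-example for two observations and then proves the positive results. Section 4 works through a numerical instance, and Section 5 discusses what remains open. Arbitrary priors and stratified trees are treated in the appendices.

## 2. Staged Trees

Let $\Lambda$ be a set of $L\ge 2$ outcomes. An *event tree* on $\Lambda$ is a finite rooted tree whose root-to-leaf paths are identified with the elements of $\Lambda$. Its non-leaf nodes are *situations*. We assume that each has at least two outgoing edges, since a situation with only one can be contracted without changing the model or the score.

**Definition 2.1 (Staged tree).** A staged tree $\mathcal S$ is an event tree whose situations are partitioned into *stages*. Each stage $u$ has its own set of $r_u$ *labels*, and every situation in $u$ has exactly one outgoing edge for each of them. The tree is *square-free* if no path meets a stage twice.

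Like Hughes et al. (2022), we assume that trees are square-free; the only exception is Appendix A. Write $e\in u$ when $e$ is a label of $u$. The *path set* $\Lambda(e)$ consists of the paths using label $e$, and $\Lambda(u)$ consists of the paths meeting $u$. The sets $\Lambda(e)$, $e\in u$, partition $\Lambda(u)$ into at least two non-empty parts.

Giving each stage a positive probability vector $(\theta_e)_{e\in u}$ defines the distribution
$$p_\theta(\lambda)=\prod_{e:\,\lambda\in\Lambda(e)}\theta_e .$$
The set of all such distributions is the *model* $\mathcal M(\mathcal S)$.

**Definition 2.2 (Statistical equivalence).** Staged trees $\mathcal S$ and $\mathcal S'$ on $\Lambda$ are statistically equivalent if $\mathcal M(\mathcal S)=\mathcal M(\mathcal S')$.

For a distribution $p$ on $\Lambda$, let $p(s)$ be the probability of passing through the node $s$. Let $se$ denote the child of $s$ along $e$. A positive $p$ factorises along the tree with transition probabilities $p(se)/p(s)$. It therefore belongs to $\mathcal M(\mathcal S)$ exactly when
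$$p(s)\,p(s'e)-p(s')\,p(se)=0\tag{1}$$
for all situations $s,s'$ in a common stage and all labels $e$ of that stage (see Görgen et al., 2022). In particular, the model is the set of positive distributions in its closure.

We write $1_C$ for the indicator function of a set $C$, and $[P]$ for the truth value, $0$ or $1$, of a statement $P$.

## 3. Score Separation for Staged Trees

### 3.1. BD-Metric

Give the stages independent Dirichlet priors with hyperparameters $\alpha_e>0$, and put $\alpha_u=\sum_{e\in u}\alpha_e$. For a sample $\mathcal D=(\lambda_1,\dots,\lambda_N)$, let $n_e$ and $n_u$ count the observations in $\Lambda(e)$ and $\Lambda(u)$. The BD-metric is the marginal likelihood (Freeman and Smith, 2011)
$$\mathrm{BD}(\mathcal S,\mathcal D)=\mathbb E\prod_{i=1}^N p_\theta(\lambda_i)=\prod_u\frac{\Gamma(\alpha_u)}{\Gamma(\alpha_u+n_u)}\prod_{e\in u}\frac{\Gamma(\alpha_e+n_e)}{\Gamma(\alpha_e)}.\tag{2}$$
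The BDepu with imaginary sample size $\alpha>0$ is the case $\alpha_e=\alpha|\Lambda(e)|/L$.

Two scores *agree at size $N$* if they are equal on every sample of $N$ observations. Summing over the last observation shows that they then agree at all smaller sizes.

The *signature* of a tree with its hyperparameters is the formal integer combination
$$\sigma=\sum_u\Big(\sum_{e\in u}\langle\Lambda(e),\alpha_e\rangle-\langle\Lambda(u),\alpha_u\rangle\Big)\tag{3}$$
of symbols $\langle C,t\rangle$, where $C\subseteq\Lambda$ and $t>0$. We denote the coefficient of $\langle C,t\rangle$ by $\sigma_{C,t}$.

**Lemma 3.1.** *If two staged trees on $\Lambda$ have the same signature, then their scores agree at every size, their priors induce the same law for $p_\theta$, and they are statistically equivalent.*

*Proof.* Expression (2) depends only on the signature and the sample. The scores are the moments of the bounded random vector $p_\theta$, so they determine its law. The support of this law is the closure of the model, which determines the model by (1). ∎

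Define the positive, strictly decreasing functions
$$g(t)=\log\Big(1+\frac1t\Big),\qquad h(t)=\log\Big(1+\frac1{t(t+2)}\Big),$$
and put
$$G(\lambda,\mu)=\sum_{C,t}\sigma_{C,t}\,g(t)\,1_C(\lambda)1_C(\mu),$$
$$H(\lambda,\mu,\nu)=\sum_{C,t}\sigma_{C,t}\,h(t)\,1_C(\lambda)1_C(\mu)1_C(\nu).$$
Both are linear in $\sigma$.

**Lemma 3.2.** *Let $\ell(\mathcal D)=\log\mathrm{BD}(\mathcal S,\mathcal D)$. For any paths $\lambda,\mu,\nu$, not necessarily distinct,*
$$G(\lambda,\mu)=\ell(\lambda,\mu)-\ell(\lambda)-\ell(\mu),$$
$$H(\lambda,\mu,\nu)=-\ell(\lambda,\mu,\nu)+\ell(\lambda,\mu)+\ell(\lambda,\nu)+\ell(\mu,\nu)-\ell(\lambda)-\ell(\mu)-\ell(\nu).$$

*Proof.* If $k$ observations lie in $C$, the symbol $\langle C,t\rangle$ contributes $\log\{t(t+1)\cdots(t+k-1)\}$ to $\ell$. Its contributions to either right-hand side cancel unless $C$ contains all the arguments. In that case they sum to $\log\{(t+1)/t\}=g(t)$ and $\log\{(t+1)^2/(t(t+2))\}=h(t)$, respectively. ∎

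### 3.2. Two Observations

We first show that no rational imaginary sample size allows the BDepu to separate all staged trees with two observations.

**Theorem 3.3.** *For every rational $\alpha>0$ there are two non-equivalent square-free staged trees whose BDepu scores agree at size two.*

*Proof.* Choose a rational $t>2+2/\alpha$ and put
$$w=\frac{t\alpha-2(\alpha+1)}{t^2+\alpha+1},\qquad b_1=tw,\qquad b_2=\alpha-tw.$$
Then $w>0$ and $b_1>w$. Also $b_2>w$, because $(t+1)(t\alpha-2\alpha-2)<(t+1)(t-2)\alpha<(t^2+\alpha+1)\alpha$. By construction,
$$b_1+b_2=\alpha,\qquad b_1b_2=(\alpha+1)\,w(w+2).\tag{4}$$
Hence
$$\Big(1+\frac1{b_1}\Big)\Big(1+\frac1{b_2}\Big)=1+\frac1{w(w+2)}=\frac{(1+1/w)^2}{1+2/w},$$
that is,
$$g(b_1)+g(b_2)-2g(w)=-g(w/2).\tag{5}$$

Give each outcome weight $\alpha/L$. All the numbers above are rational, so for a suitable $L$ we can partition $\Lambda$ into eight blocks $C_{\pm1},\dots,C_{\pm4}$ of weight $w/4$, and two blocks $D_1,D_2$ of weights $b_1-w$ and $b_2-w$.

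By the *square* $Q(i,j)$ we mean a binary tree of depth two, with one stage at each level, whose paths $00,11,01,10$ lead to $C_i,C_{-i},C_j,C_{-j}$, respectively. Distinct squares use distinct stages. Both of our trees begin with a binary stage $U$, whose two children form a binary stage $V$. They continue as in Figure 1.

```
                        S          S'
          ┌── 0 ──   Q(1,2)     Q(1,3)
  ┌── 0 ──V
  │       └── 1 ──    D_1        D_1
  U
  │       ┌── 0 ──    D_2        D_2
  └── 1 ──V
          └── 1 ──   Q(3,4)     Q(2,4)
```
*Figure 1: The staged trees $\mathcal S$ and $\mathcal S'$.*

A block with one element is a leaf. Any larger block is the set of leaves of a single situation, placed in a stage of its own. These final stages contribute identical factors to the two scores, so we omit them and treat the blocks as outcomes.

In both trees, one observation has score $b_1b_2/(4\alpha^2)$ in each $C_i$, and $b_k^2/\alpha^2$ in $D_k$. By Lemma 3.2 it remains to compare $\widetilde G=G+2g(\alpha)$.

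The values of $\widetilde G$ on pairs of $D$-blocks do not involve the squares. Each $C_i$ shares exactly one label with $D_k$, and this label has weight $b_k$. Thus $\widetilde G(C_i,D_k)=g(b_k)$ in both trees.

Blocks $C_i,C_j$ in different squares have $\widetilde G(C_i,C_j)=0$. If they lie in the same square and share $m$ of its labels, then (5) gives
$$\widetilde G(C_i,C_j)=g(b_1)+g(b_2)-2g(w)+m\,g(w/2)=(m-1)\,g(w/2).$$
Here $m=2$ for $j=i$, $m=0$ for $j=-i$, and $m=1$ otherwise. So in both trees
$$\widetilde G(C_i,C_j)=\big([j=i]-[j=-i]\big)\,g(w/2),$$
and the scores agree at size two.

Finally, every $p\in\mathcal M(\mathcal S)$ satisfies $p(C_1)p(C_{-1})=p(C_2)p(C_{-2})$. In $\mathcal S'$, the parameters of $Q(1,3)$ change the left-hand side and leave the right-hand side fixed. The trees are therefore not equivalent. ∎

### 3.3. Three Observations

We now show that $H$ determines the signature, for arbitrary hyperparameters. The proof finds a pair of labels common to the two trees, removes its contribution, and repeats.

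To record what has been removed, we use *marked trees*. These are square-free staged trees with hyperparameters in which some stages, together with their labels, are marked. The signature of a marked tree is the sum (3) over its marked stages only, and $G$ and $H$ are computed from this signature. Its *dimension* is $\sum_{u\text{ marked}}(r_u-1)$.

A marked tree is *reduced* if there is no marked label $e$ and marked stage $v$ with $\Lambda(e)=\Lambda(v)$ and $\alpha_e=\alpha_v$. The next construction is a swap, in the form given by Görgen et al. (2022), followed by a resize.

**Lemma 3.4.** *Every marked tree has the same signature as some reduced marked tree.*

*Proof.* Suppose that $e\in u$ and $v$ violate the definition. Then $v\ne u$, since $\Lambda(e)\ne\Lambda(u)$. No situation of $v$ lies above a situation $s$ of $u$, since a path leaving $s$ by a label other than $e$ would then belong to $\Lambda(v)\setminus\Lambda(e)$. Thus every situation of $v$ lies below an $e$-edge, and every path through an $e$-edge subsequently meets $v$ exactly once.

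Let $R$ be the subtree below an $e$-edge. For $f\in v$, form $R_f$ by replacing each situation of $v$ in $R$ with its child along $f$, discarding the other branches. The paths of $R_f$ correspond to the paths of $R$ that use $f$. Replace the $e$-edge and $R$ by edges labelled $f\in v$, leading to the trees $R_f$. Do this at every $e$-edge.

The stages $u$ and $v$ have now become one marked stage, with path set $\Lambda(u)$ and total hyperparameter $\alpha_u$. Every label other than $e$ keeps its path set and hyperparameter, and the tree is still square-free. The only change in (3) is the deletion of two cancelling terms. The number of stages has fallen, so repetition ends in a reduced tree. ∎

**Lemma 3.5.** *Let $e$ and $f$ be distinct labels of a marked stage $u$. There is a marked tree of dimension one less, with signature*
$$\sigma-\langle\Lambda(e),\alpha_e\rangle-\langle\Lambda(f),\alpha_f\rangle+\langle\Lambda(e)\cup\Lambda(f),\alpha_e+\alpha_f\rangle.$$

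*Proof.* If $u$ has no other labels, unmark it. Otherwise, at each situation of $u$, replace the edges $e$ and $f$ by one edge with a new label of hyperparameter $\alpha_e+\alpha_f$. Let this edge lead to a new situation from which $e$ and $f$ leave. The new situations form an unmarked stage. ∎

Both constructions preserve the BDepu rule $\alpha_e=\alpha|\Lambda(e)|/L$ when it holds.

**Lemma 3.6.** *A marked tree of positive dimension has labels $e\ne f$ in one marked stage, and paths $\lambda\in\Lambda(e)$ and $\mu\in\Lambda(f)$, such that the path set of every other marked label, and of every marked stage, contains both of $\lambda,\mu$ or neither.*

*Proof.* Take a marked situation with no marked situation below it, and two paths leaving it by different edges. ∎

For paths $\lambda,\mu$, define
$$\Phi_{\lambda\mu}(\nu)=H(\lambda,\lambda,\nu)-H(\lambda,\mu,\nu)=\sum_{C,t:\ \lambda\in C,\ \mu\notin C}\sigma_{C,t}\,h(t)\,1_C(\nu).$$
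The paths in Lemma 3.6 satisfy $\Phi_{\lambda\mu}=h(\alpha_e)1_{\Lambda(e)}$. The central step is that, in a reduced tree, a function of this form can only come from a single label.

**Lemma 3.7.** *In a reduced marked tree, suppose that $\Phi_{\lambda\mu}=h(t)1_A$, where $t>0$ and $\lambda\in A$. Then exactly one marked label $e$ is used by $\lambda$ and not by $\mu$. Moreover, $\mu$ meets the stage of $e$, and $\Lambda(e)=A$ and $\alpha_e=t$.*

*Proof.* Write $\Phi=\Phi_{\lambda\mu}$. Call a marked stage $u$, and each of its situations, *separating* if it has a label $e_u$ that is used by $\lambda$ and not by $\mu$. At a separating situation, call the edge labelled $e_u$ *good* and the other edges *bad*. Put
$$h_u=h(\alpha_{e_u}),\qquad \eta_u=[\mu\notin\Lambda(u)]\,h(\alpha_u).$$
Since $\alpha_{e_u}<\alpha_u$, we have $0\le\eta_u<h_u$. Only separating stages contribute to $\Phi$, so
$$\Phi=\sum_{u\text{ separating}}\big(h_u1_{\Lambda(e_u)}-\eta_u1_{\Lambda(u)}\big).\tag{6}$$
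The sum is non-empty because $\Phi(\lambda)>0$. Each summand attains its maximum exactly on $\Lambda(e_u)$, and $\lambda$ lies in all these sets. Since $\Phi$ attains its maximum exactly on $A$,
$$A=\bigcap_{u\text{ separating}}\Lambda(e_u).\tag{7}$$
In particular, $\Phi$ vanishes on every path that uses a bad edge.

We claim that no separating situation lies below a bad edge. Otherwise, choose one such situation $s$ with no separating situation below it, and let $u$ be its stage. Every path through $s$ has $\Phi=0$. But by (6), the values of $\Phi$ on paths leaving $s$ by a good and by a bad edge differ by $h_u>0$. This proves the claim.

Now let $v_1,\dots,v_m$ be the separating stages met by an arbitrary path, in order. By the claim, the path takes good edges at $v_1,\dots,v_{m-1}$. Follow it as far as $v_j$ and then take a bad edge. No further separating situation is met, so
$$0=\sum_{i<j}(h_{v_i}-\eta_{v_i})-\eta_{v_j}\qquad(1\le j\le m).$$
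Subtracting consecutive equations gives
$$\eta_{v_1}=0,\qquad \eta_{v_j}=h_{v_{j-1}}\quad(2\le j\le m).\tag{8}$$

The path $\lambda$ meets all the separating stages, say in the order $u_1,\dots,u_k$. Applying (8) to $\lambda$ gives
$$0=\eta_{u_1}<h_{u_1}=\eta_{u_2}<h_{u_2}=\cdots.$$
Thus a separating stage is determined by its value of $\eta$. By (8) and induction on $j$, the $j$th separating stage on *any* path is $u_j$.

Suppose that $k\ge2$. A path meeting $u_2$ has already left $u_1$ by a good edge, so $\Lambda(u_2)\subseteq\Lambda(e_{u_1})$. A path in $\Lambda(e_{u_1})\setminus\Lambda(u_2)$ would meet no separating stage except $u_1$. It would have $\Phi=h_{u_1}>0$, although it lies outside $A$ by (7). Hence $\Lambda(e_{u_1})=\Lambda(u_2)$. Also $\eta_{u_2}=h_{u_1}>0$ gives $h(\alpha_{u_2})=h(\alpha_{e_{u_1}})$, so these hyperparameters are equal. This is impossible in a reduced tree.

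Therefore $k=1$. The equation $\eta_{u_1}=0$ says that $\mu$ meets $u_1$, and (6) becomes $h(t)1_A=h(\alpha_{e_{u_1}})1_{\Lambda(e_{u_1})}$. ∎

**Theorem 3.8.** *Let $\mathcal S$ and $\mathcal S'$ be square-free staged trees on $\Lambda$, each with arbitrary Dirichlet hyperparameters. If their BD scores agree at size three, then their signatures are equal. Hence their scores agree at every size, their priors induce the same law for $p_\theta$, and the trees are statistically equivalent.*

*Proof.* By Lemmas 3.1 and 3.2, it is enough to prove that marked trees with $H=H'$ have $\sigma=\sigma'$. We use induction on the dimension of $\mathcal S$. By Lemma 3.4 we may assume that $\mathcal S'$ is reduced.

If $\mathcal S$ has dimension zero, then $H'=H=0$. A marked stage in $\mathcal S'$ would give a non-zero $\Phi'_{\lambda\mu}$ by Lemma 3.6. So $\sigma'=0=\sigma$.

Otherwise, choose $e,f,\lambda,\mu$ in $\mathcal S$ by Lemma 3.6. Then
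$$\Phi'_{\lambda\mu}=h(\alpha_e)1_{\Lambda(e)},\qquad \Phi'_{\mu\lambda}=h(\alpha_f)1_{\Lambda(f)}.$$
By Lemma 3.7, $\mathcal S'$ has a marked label $e'$ with the same path set and hyperparameter as $e$, and $\mu$ meets its stage. The label $f'$ taken there by $\mu$ is not used by $\lambda$. By Lemma 3.7 with the paths exchanged, $f'$ has the same path set and hyperparameter as $f$.

Apply Lemma 3.5 to $e,f$ and to $e',f'$. Both signatures change by the same amount, so the equality $H=H'$ persists. The new signatures are equal by induction, and hence so were the original ones. ∎

### 3.4. Transcendental Imaginary Sample Sizes

Theorem 3.3 rests on the numerical coincidence (5). We now show that every failure of the BDepu at size two needs a coincidence of this kind.

Under the BDepu, a hyperparameter is determined by its path set, so we write $\sigma_C$ for $\sigma_{C,t}$. Define the integers
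$$G_j(\lambda,\mu)=\sum_{|C|=j}\sigma_C\,1_C(\lambda)1_C(\mu),\qquad 1\le j\le L.$$
They do not depend on $\alpha$, and
$$\exp G(\lambda,\mu)=\prod_{j=1}^L\Big(1+\frac zj\Big)^{G_j(\lambda,\mu)},\qquad z=L/\alpha.\tag{9}$$

**Lemma 3.9.** *Consider a reduced marked tree with BDepu hyperparameters. Let $A\ni\lambda$ and $B\ni\mu$ be disjoint sets such that, for every $j$,*
$$G_j(\lambda,\cdot)-G_j(\mu,\cdot)=[\,|A|=j\,]1_A-[\,|B|=j\,]1_B.\tag{10}$$
*Then $A$ and $B$ are the path sets of two labels of one marked stage.*

*Proof.* Call a marked label or stage a *$\lambda$-label* or *$\lambda$-stage* if its path set contains $\lambda$ but not $\mu$. Define $\mu$-labels and $\mu$-stages likewise. Only these contribute to (10). By their *size* we mean the size of their path set.

Evaluating (10) at $\lambda$ gives
$$\#\{\lambda\text{-labels of size }j\}-\#\{\lambda\text{-stages of size }j\}=[\,|A|=j\,].\tag{11}$$
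Each $\lambda$-stage $v$ has exactly one $\lambda$-label $e_v$, which is strictly smaller than $v$. The remaining $\lambda$-labels belong to stages that both paths meet and leave by different labels. Summing (11) over $j$ shows that there is exactly one such stage. Let $e$ and $f$ be its labels on $\lambda$ and $\mu$, with sizes $m$ and $m'$.

Summing (11) over sizes at least $j$ gives
$$[m\ge j]-[\,|A|\ge j\,]=\#\{\lambda\text{-stages }v:\ |\Lambda(e_v)|<j\le|\Lambda(v)|\}.\tag{12}$$
Taking $j>m$ shows that $A$ and all $\lambda$-stages have size at most $m$. So every $\lambda$-label other than $e$ has size less than $m$. Taking $j=m$ shows that exactly one member $X$ of the list consisting of $A$ and the path sets of the $\lambda$-stages has size $m$. The same argument for $\mu$ and $B$ gives a set $Y$ of size $m'$.

By symmetry, assume that $m\ge m'$. At $j=m$, equation (10) reads
$$1_{\Lambda(e)}-1_X=[m=m']\big(1_{\Lambda(f)}-1_Y\big).$$
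The right-hand side is non-positive on $\Lambda(e)$, so $\Lambda(e)\subseteq X$. The two sets have the same size and are therefore equal. Since the tree is reduced, $X$ cannot come from a marked stage. Thus $\Lambda(e)=A$.

Now (12) shows that there are no $\lambda$-stages, so $e$ is the only $\lambda$-label. Equation (10) at $j=m'$ becomes $1_{\Lambda(f)}=1_Y$. Again because the tree is reduced, $\Lambda(f)=B$. ∎

**Theorem 3.10.** *Let $\mathcal S$ and $\mathcal S'$ be non-equivalent square-free staged trees on $\Lambda$, of depths $d$ and $d'$. Their BDepu scores agree at size two for at most $d+d'-1$ values of $\alpha$, all of them algebraic.*

*Proof.* We first show that marked trees with $G_j=G'_j$ for all $j$ have equal signatures, by the induction used for Theorem 3.8. Reduce $\mathcal S'$. In any marked tree, the paths of Lemma 3.6 satisfy (10) with $A=\Lambda(e)$ and $B=\Lambda(f)$. In particular, a tree of positive dimension has some $G_j\ne0$, which settles the base case. For the inductive step, choose these paths in $\mathcal S$. Lemma 3.9 finds labels with the same path sets in one marked stage of $\mathcal S'$, and Lemma 3.5 removes the pair from both trees.

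Since the given trees are not equivalent, Lemma 3.1 now implies that there are paths $\lambda,\mu$ for which the integers $k_j=G_j(\lambda,\mu)-G'_j(\lambda,\mu)$ are not all zero. If the scores agree at size two, Lemma 3.2 and (9) show that $z=L/\alpha$ is a root of
$$\prod_{k_j>0}(1+z/j)^{k_j}-\prod_{k_j<0}(1+z/j)^{-k_j}.$$
This polynomial has rational coefficients, and it is non-zero by unique factorisation.

The positive $k_j$ sum to at most the number of labels of $\mathcal S$ on $\lambda$ plus the number of stages of $\mathcal S'$ on $\lambda$, which is at most $d+d'$. The same bound holds for the absolute values of the negative $k_j$. So the degree is at most $d+d'$, and one root is $z=0$. ∎

Let $N(\alpha)$ be the least $N$ such that any two square-free staged trees whose BDepu scores agree at size $N$ are statistically equivalent.

**Theorem 3.11.** *For every $\alpha>0$ we have $2\le N(\alpha)\le3$. If $\alpha$ is rational then $N(\alpha)=3$, and if $\alpha$ is transcendental then $N(\alpha)=2$.*

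*Proof.* The independence model and the saturated model for two binary variables both give every single observation the score $1/4$. Hence $N(\alpha)\ge2$. The rest follows from Theorems 3.3, 3.8 and 3.10. ∎

## 4. Analysing a Worked Example

Take $\alpha=8$ and $t=6$ in Theorem 3.3, so that $w=2/3$ and $b_1=b_2=4$. We may use $L=48$. Each $D_k$ then has 20 outcomes, and each $C_i$ is a single outcome, which we call $i$. The labels of $U$ and $V$ have hyperparameter $4$, and those in the squares have hyperparameter $1/3$. Equation (2) gives the following scores.

| Sample | $\mathcal S$ | $\mathcal S'$ |
|---|---|---|
| $(1)$ | $1/16$ | $1/16$ |
| $(1,1)$ | $1/81$ | $1/81$ |
| $(1,-1)$ | $1/1296$ | $1/1296$ |
| $(1,2)$ | $1/324$ | $1/324$ |
| $(1,1,2)$ | $7/14400$ | $1/2025$ |

The equality in the fourth row comes from two different products. In $\mathcal S$ the two observations pass through the same square, giving $(5/18)^2\cdot(2/5)\cdot(1/10)$. In $\mathcal S'$ they pass through different squares, giving $(2/9)^2\cdot(1/4)^2$. A third observation breaks the tie, with Bayes factor $63/64$.

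If we keep these trees and vary $\alpha$, the Bayes factor of $\mathcal S$ against $\mathcal S'$ for the sample $(1,2)$ is
$$\frac{(\alpha+2)^2(\alpha+24)}{\alpha(\alpha+12)^2}=1+\frac{4(\alpha-3)(\alpha-8)}{\alpha(\alpha+12)^2}.$$
This equals one exactly when (5) holds. The exceptional values in Theorem 3.10 are therefore $\alpha=3$ and $\alpha=8$.

In their Titanic example, Hughes et al. (2022) take $\alpha$ to be the number of leaves. Ties also occur under this convention. The values $\alpha=L=97$, $w=4$, $b_1=48$ and $b_2=49$ satisfy (4), with $|D_1|=44$ and $|D_2|=45$.

## 5. Discussion

Together with the score equivalence theorem of Hughes et al. (2022), Theorem 3.8 shows that two square-free staged trees are statistically equivalent exactly when their BDepu scores agree at size three. The same holds for the corresponding chain event graphs, which have the same stages and scores. This is a statement about all samples of that size. It does not say that one small sample reveals which model generated it.

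Theorem 3.8 also applies to informative priors, whether or not they conserve mass. If stage priors are elicited separately for two trees, samples of size three decide whether any data could ever favour one over the other. Prior means and covariances of the path probabilities do not decide this, even for the default prior.

Two cases remain open. For algebraic irrational $\alpha$ we have not determined in general whether $N(\alpha)$ is two or three. By (9), the value three requires a multiplicative relation among the numbers $1+r/\alpha$ with $r\ge1$ rational. Also, if a stage may recur along a path, the threshold for Dirichlet priors is three or four by Theorem 3.3 and Appendix A. We do not know which, since the proof of Lemma 3.7 uses square-freeness.

## Appendix A. Arbitrary Priors

The upper bound below uses a standard device from moment problems, that of integrating the square of a defining equation.

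**Proposition A.1.** *Give two staged trees on $\Lambda$, not necessarily square-free, priors of full support on their parameter spaces. If their marginal likelihoods agree at size four, the trees are statistically equivalent. Four cannot be replaced by three, even for square-free trees.*

*Proof.* Let $q$ be one of the quadratic forms (1) for $\mathcal S$. The expectation of $q^2$ is a linear combination of marginal likelihoods of samples of size four. It is zero under the first prior, and hence under the second. By continuity and full support, $q$ vanishes on $\mathcal M(\mathcal S')$. So $\mathcal M(\mathcal S')\subseteq\mathcal M(\mathcal S)$, and equality follows by symmetry.

For the last claim, let $\mathcal S$ be the independence model for two binary variables, with uniform priors. Let $m(p)$ be the vector of cubic monomials in the four cell probabilities, and let $K$ be the convex hull of its values on the open simplex. We show that $m_0=\mathbb E\,m(p_\theta)$ lies in the relative interior of $K$.

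If not, a supporting hyperplane gives a non-zero cubic form $c$ that is non-negative on the simplex and has $\mathbb E\,c(p_\theta)=0$. It vanishes on the model, so $c=ql$, where $q=p_{00}p_{11}-p_{01}p_{10}$ and $l$ is linear. Since $q$ changes sign at every point of the model, $l$ vanishes there. The model spans $\mathbb R^4$, so $l=0$, a contradiction.

Let $m_1$ be the mean of $m$ under the uniform distribution on the simplex. For small $\varepsilon>0$ we have $m_0=\varepsilon m_1+(1-\varepsilon)k$ with $k\in K$. Thus a mixture of the uniform distribution and finitely many point masses has the same cubic moments as $p_\theta$. This mixture is a prior of full support for the saturated tree with one situation and four leaves. ∎

## Appendix B. Stratified Staged Trees

Let $\Lambda=\mathbb X_1\times\dots\times\mathbb X_n$, with every $|\mathbb X_i|\ge2$. We call a staged tree *stratified* if it reveals the variables $X_1,\dots,X_n$ in some fixed order, each stage lies within one level, and the edges in a stage are matched according to the value of the variable. On these trees the BDepu coincides with the score of Cowell and Smith (2014), as shown by Hughes et al. (2022).

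Let $\mathcal S$ and $\mathcal S'$ be stratified, possibly in different orders, with BDepu hyperparameters and $G=G'$. Put $g_k=g(\alpha k/L)$. This sequence is strictly decreasing, and $g_k<2g_{2k}$ because $1+x<(1+x/2)^2$ for $x>0$.

Suppose that $n\ge2$ and that $X_n$ is last in $\mathcal S$. Write paths as $(z,c)$, with $z\in\Lambda_0=\mathbb X_1\times\dots\times\mathbb X_{n-1}$ and $c\in\mathbb X_n$. For $R\subseteq\Lambda_0$, put $R^a=R\times\{a\}$ and $R^*=R\times\mathbb X_n$.

Fix $\lambda=(y,a)$ and $\mu=(y,b)$ with $a\ne b$. At the level of $X_n$ these paths share a stage. Let its path set be $E^*$ in $\mathcal S$ and $E_0^*$ in $\mathcal S'$. Let $X_{i_1},\dots,X_{i_m}$ be the later variables of $\mathcal S'$, in order, at which the two paths lie in different stages. Denote the path sets of these stages by $P_j\ni\lambda$ and $Q_j\ni\mu$; they are disjoint. Finally, put
$$I_j=\{z:z_{i_j}=y_{i_j}\},\qquad E_j=E_0\cap I_1\cap\dots\cap I_j.$$

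**Lemma B.1.** *We have $P_j=E_{j-1}^a$ and $Q_j=E_{j-1}^b$ for $1\le j\le m$, and $E_m=E$.*

*Proof.* Let $\chi(c)=[c=a]-[c=b]$ and $r_j=|\mathbb X_{i_j}|$. Adding the contributions to $G'(\lambda,\cdot)-G'(\mu,\cdot)$ level by level gives the partial sums
$$F_0=g_{|E_0|}1_{E_0}\chi,$$
$$F_j=F_{j-1}+1_{P_j}\big(g_{|P_j|/r_j}1_{I_j}-g_{|P_j|}\big)-1_{Q_j}\big(g_{|Q_j|/r_j}1_{I_j}-g_{|Q_j|}\big).$$
Computing the same function in $\mathcal S$ gives $F_m=g_{|E|}1_E\chi$.

Call $j$ *admissible* if $F_j(z,c)=f_j(z)\chi(c)$, where $f_j$ has non-empty support $W_j$ and $0\le f_j\le g_{|W_j|}$. The index $m$ is admissible.

Suppose that $j\ge1$ is admissible, and abbreviate $i=i_j$, $r=r_j$ and $k=|P_j|/r$. Fix $x\in\mathbb X_i\setminus\{y_i\}$. For $z\in I_j$, let $z'$ be $z$ with coordinate $i$ changed to $x$. None of $F_{j-1}$, $1_{P_j}$ and $1_{Q_j}$ depends on coordinate $i$, so
$$\big(f_j(z)-f_j(z')\big)\chi(c)=g_k1_{P_j}(z,c)-g_{|Q_j|/r}1_{Q_j}(z,c).$$
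The right-hand side is positive exactly on $P_j$ and negative exactly on $Q_j$. It follows that
$$P_j=R^a\cup T^b,\qquad Q_j=R^b\cup T^a,$$
where $R$ and $T$ are disjoint, membership of them does not depend on coordinate $i$, and $y\in R$. Moreover, $f_j(z)-f_j(z')$ equals $g_k$ on $R\cap I_j$ and $-g_k$ on $T\cap I_j$.

As $f_j\ge0$, we obtain $f_j\ge g_k$ on the set
$$W=(R\cap I_j)\cup\big(T\cap\{z:z_i=x\}\big),$$
which has $k$ elements. Hence $g_k\le\max f_j\le g_{|W_j|}\le g_k$. Therefore $W_j=W$ and $f_j=g_k1_W$.

If $T\neq\emptyset$, then $r=2$, since $W_j$ does not depend on the choice of $x$. Whether or not $T$ is empty, subtracting the contribution of this level gives $F_{j-1}=f_{j-1}\chi$, with
$$f_{j-1}=g_{rk}1_R+(g_k-g_{rk})1_T.\tag{B.1}$$
Its support has size $rk$, and $0<g_k-g_{2k}<g_{2k}$. So $j-1$ is admissible.

By downward induction every index is admissible. We have shown that $f_j$ is then constant on its support for $j\ge1$, and the same is true of $f_0$. In (B.1) this forces $T=\emptyset$, because $R\ne\emptyset$. Thus $R=W_{j-1}$ and $W_j=W_{j-1}\cap I_j$ at every step. Since $W_0=E_0$ and $W_m=E$, the lemma follows. ∎

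**Theorem B.2.** *For every $\alpha>0$, two stratified staged trees on the same variables whose BDepu scores agree at size two have the same signature. In particular, they are statistically equivalent.*

*Proof.* We prove that $G=G'$ implies $\sigma=\sigma'$, by induction on $n$. The case $n=1$ is trivial.

Consider a stage of $\mathcal S'$ whose path set is not of the form $R^*$. It comes after the level of $X_n$, and it contains some $(y,a)$ but not some $(y,b)$. By Lemma B.1 its path set has the form $R^a$. Applying the lemma with each $b\ne a$ shows that every $R^b$ is the path set of a stage at the same level.

At each level other than that of $X_n$, the projections of the stages therefore partition $\Lambda_0$, and they depend only on earlier variables. They define a stratified tree $\mathcal S_0'$ on $\Lambda_0$. Let $\mathcal S_0$ be $\mathcal S$ with its last level deleted. Give both trees BDepu hyperparameters with the same $\alpha$, so that $R\subseteq\Lambda_0$ and $R^*\subseteq\Lambda$ receive the same hyperparameter.

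Drop hyperparameters from the symbols, and extend $R\mapsto R^*$ linearly to signatures. If $\rho$ is the contribution of the last level of $\mathcal S$, then $\sigma(\mathcal S)=\sigma(\mathcal S_0)^*+\rho$. We claim that also
$$\sigma(\mathcal S')=\sigma(\mathcal S_0')^*+\rho.\tag{B.2}$$
It suffices to compare, for each $\lambda=(y,a)$, the terms whose sets contain $\lambda$. Stages of the form $R^*$ outside the level of $X_n$ contribute equally to the two sides. By Lemma B.1, the remaining terms on the left and right are
$$\langle E_0^a\rangle-\langle E_0^*\rangle+\sum_{j=1}^m\big(\langle E_j^a\rangle-\langle E_{j-1}^a\rangle\big)$$
and
$$\sum_{j=1}^m\big(\langle E_j^*\rangle-\langle E_{j-1}^*\rangle\big)+\langle E^a\rangle-\langle E^*\rangle.$$
Both telescope to $\langle E^a\rangle-\langle E_0^*\rangle$, which proves (B.2).

By linearity, $\mathcal S_0$ and $\mathcal S_0'$ have the same function $G$. Their signatures agree by induction, so $\sigma(\mathcal S)=\sigma(\mathcal S')$. Lemma 3.1 completes the proof. ∎

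The two trees in the proof of Theorem 3.11 are stratified, so two observations are also necessary here.
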